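# The Price of Finite Memory in Structured Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combes, Magureanu and Proutiere proposed OSSB, an algorithm that approaches the Graves–Lai regret bound under an arbitrary structure. It stores a count and an empirical mean for every arm. We show that a clock and a fixed number of memory states are enough, and we find the exact order of the resulting loss. For every structure, an algorithm with $K+O(S)$ states exceeds the Graves–Lai constant by $O(S^{-2})$ for Bernoulli observations and by $O(S^{-2}\ln^3S)$ for Gaussian observations. Both rates are optimal, including the cube of the logarithm, already with three arms. The optimal exploration rates need not be unique or continuous.

## 1 Introduction

In a structured bandit, an observation of one arm carries information about the others. The smallest regret compatible with learning every instance is governed by a semi-infinite linear program [2, 3]. The main theorem of Combes, Magureanu and Proutiere [1] states that OSSB comes arbitrarily close to its value when the solution is unique. OSSB and its successors keep statistics whose size grows with the horizon. We ask how much of this memory is needed.

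We use the model of [1]. The set $\mathcal X$ has $K\ge2$ arms. The unknown parameter $\theta$ lies in a known set $\Theta\subset I^{\mathcal X}$. Playing $x$ yields an independent observation with mean $\theta(x)$. It is either Bernoulli, with $I=[0,1]$, or Gaussian of unit variance, with $I=[-B,B]$ for an integer $B\ge 1$. The reward $\mu(x,\theta)$ is a known function. With $\Delta(x,\theta)=\max_y\mu(y,\theta)-\mu(x,\theta)$, the regret is
$$R(T,\theta)=\sum_{t\le T}\mathbb E_\theta\,\Delta(x_t,\theta).$$

An *$S$-state algorithm* has a state $z_t\in\{1,\dots,S\}$. It draws $x_t$ from a law depending on $(t,z_t)$, observes $Y_t$, and draws $z_{t+1}$ from a law depending on $(t,z_t,x_t,Y_t)$. This is Cover's time-varying model [9, 10]: the clock is free, and everything learned from data must fit in the state. Set
$$\varepsilon_S=S^{-2}\quad\text{(Bernoulli)},\qquad \varepsilon_S=S^{-2}\ln^3S\quad\text{(Gaussian)}.$$

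We prove the following.

- For every structure, an algorithm with $K+O(S)$ states comes within $O(\varepsilon_S)$ of the Graves–Lai constant. We call it FSSB (Finite-State Sampling for Structured Bandits). It needs no uniqueness or continuity of the exploration rates.
- On a three-armed structure, every uniformly good $S$-state algorithm loses $\Omega(\varepsilon_S)$.
- Every uniformly good algorithm can be converted into one with $K+O(S)$ states at a loss of $O(\varepsilon_S)$ in its regret constant.

FSSB stores its estimate of $\theta$ in the clock, by reserving separate rounds for each candidate value. It adds up observations in rounded form and compensates each rounding error with extra exploration. The main technical step in the lower bound compares a run with independent continuations of its own past. About half of these lag behind, and all of those must be held in $S$ states at once.

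Sections 2 and 3 cover earlier work and examples. Section 4 states the lower bound. Sections 5 and 6 present FSSB and outline its analysis. Complete proofs are in the appendices.

## 2 Related work

The guarantee of [1] has been strengthened in several ways. Degenne, Shao and Koolen [5] obtain exact optimality by saddle-point methods. Van Parys and Golrezaei [6] handle non-unique exploration rates. Dong and Ma [7] treat general interactive decision making, and Wagenmaker and Foster [8] control the lower-order terms. None of these algorithms has bounded memory. We borrow the pattern of estimating, testing and committing from [4, 7]. Extracting exploration rates from a given algorithm is related to the lower bounds of [8].

For two unstructured arms, Cover [9] obtained sublinear regret with finite memory and a clock. Cover and Hellman [11] found the best long-run reward without a clock. Liau et al. [12] obtain logarithmic regret, without the optimal constant, from $O(\log(KT))$ bits. Recent papers [13, 14] trade memory against batches for minimax regret, and [15] surveys finite-memory inference. To our knowledge, the dependence of the Graves–Lai constant on the number of states has not been determined before.

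Our location test uses Cover's method of runs [10], and our grids are a form of companding [16]. The $S^{-2}$ loss from quantizing a single observation, which underlies Theorem 1(b), is classical [17]. The branching argument is a probabilistic relative of Cook's pebbling bound for pyramids [18].

## 3 Examples

**Standard structures.** Classical, Lipschitz and linear bandits with means in $I$ have compact $\Theta$ and continuous $\mu$. Theorem 2(a) applies to them directly. Theorem 2(c) also covers parameter sets that are not closed, such as those of unimodal and dueling bandits.

**Two-sided bandits.** Take three arms, $\mu(x,\theta)=\theta(x)$ and $\Theta=\{\theta,\lambda^+,\lambda^-\}$, where

| | $\theta$ | $\lambda^\pm$ |
|---|---|---|
| Bernoulli | $(0.8,\ 0.5,\ 0.79)$ | $(0.8,\ 0.5\pm0.25,\ 0.81)$ |
| Gaussian | $(2,\ 0,\ 1.9)$ | $(2,\ \pm1,\ 2.1)$ |

Under $\theta$, arm 1 is optimal, and arm 2 gives strictly more information per unit of regret than arm 3. An optimal algorithm must therefore refute both alternatives with the same observations of arm 2.

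## 4 Regret Lower Bound

Let $d(u,b)$ be the Kullback–Leibler divergence between observations of means $u$ and $b$. Write $\langle\eta,d(\theta,\lambda)\rangle=\sum_x\eta(x)d(\theta(x),\lambda(x))$, with $0\cdot\infty=0$, and write $\Delta(\theta)$ for the vector of gaps.

Suppose that $\theta$ has a unique optimal arm $x^\star$. Let $A(\theta)$ be the set of $\lambda\in\Theta$ under which $x^\star$ is suboptimal, and let $\Lambda(\theta)=\{\lambda\in A(\theta):\lambda(x^\star)=\theta(x^\star)\}$. Define
$$C(\theta)=\inf\big\{\langle\eta,\Delta(\theta)\rangle:\ \eta\in[0,\infty)^{\mathcal X},\ \langle\eta,d(\theta,\lambda)\rangle\ge1\ \ \forall\lambda\in\Lambda(\theta)\big\}.$$
An algorithm is *uniformly good* if $R(T,\lambda)=o(T^a)$ for all $a>0$ and $\lambda\in\Theta$. Every such algorithm has $\liminf R(T,\theta)/\ln T\ge C(\theta)$ [1, 3]. Finite memory raises this bound.

**Theorem 1.** *There is an absolute constant $c>0$ such that every uniformly good $S$-state algorithm, $S\ge2$, satisfies the following.*

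*(a) On the two-sided bandit, in either noise model,*
$$\liminf_{T\to\infty}\frac{R(T,\theta)}{\ln T}\ge C(\theta)+c\,\varepsilon_S .$$

*(b) For Gaussian observations, any structure, and any $\theta$ with a unique optimal arm,*
$$\liminf_{T\to\infty}\frac{R(T,\theta)}{\ln T}\ge\Big(1+\frac1{16\max(S,B)^2}\Big)C(\theta).$$

Let $\bar C(\theta)$ be the value of the same program with $A(\theta)$ in place of $\Lambda(\theta)$. This is the form of the Graves–Lai constant used in [7, 8]. The analysis in [1] identifies $\bar C$ with $C$, but they can differ on specially constructed classes [7], so we keep them apart.

For compact $\Theta$, they agree whenever $\Lambda(\theta)$ is dense in $\bar\Lambda=\{\lambda\in\overline{A(\theta)}:\lambda(x^\star)=\theta(x^\star)\}$. To see this, let $\eta$ be feasible for $C$ and let $\gamma>0$. The set of $\lambda\in\overline{A(\theta)}$ with $(1+\gamma)\langle\eta,d(\theta,\lambda)\rangle\le1$ is compact and misses $\bar\Lambda$. Raising the free coordinate $\eta(x^\star)$ therefore makes $(1+\gamma)\eta$ feasible for $\bar C$. In particular, $\bar C=C$ if $\mu$ is continuous and the optimal arm is unique throughout $\Theta$, since $A(\theta)$ is then closed.

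## 5 The FSSB Algorithm

A *test* is a finite-state procedure that lasts a fixed number of rounds and then accepts or rejects. It has a default arm, which it plays whenever it needs no observation.

For a test $V$, its *retried version* $V^{[M]}$ is defined as follows. For $m=1,\dots,M$, make $2^{m-1}$ attempts, each consisting of $m$ fresh runs of $V$. At the first attempt whose runs all accept, accept and idle for the remaining rounds. Reject if there is no such attempt.

FSSB is built from tests $V(x,L)$, called *audits*, with default arm $x$. An audit checks that $x$ is optimal, with error probability $e^{-L}$. Appendix B.5 gives the construction.

> **Algorithm 1: FSSB($S$).** Start with an arbitrary incumbent arm. In epoch $k=1,2,\dots$, let $M$ be the least integer with $1.8^M\ge6k^2$, and proceed as follows.
>
> 1. *Check.* Rounds are reserved for each arm $x$. If $x$ is the incumbent, run $V(x,2k)^{[M]}$ in its rounds. On rejection, discard the incumbent.
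> 2. *Search.* Rounds are again reserved for each $x$. If there is no incumbent, run $V(x,3k^2)^{[M]}$. On acceptance, $x$ becomes the incumbent.
> 3. *Exploit.* Idle for $\lceil e^{k^2}\rceil$ rounds.
>
> Outside tests, play the incumbent, or a fixed arm if there is none.

**Assumption 1.** $\Theta$ is compact and each $\mu(x,\cdot)$ is continuous.

**Theorem 2.** *(a) Under Assumption 1, for every $S\ge2$, FSSB($S$) has at most $K+cS$ states, where $c$ is an absolute constant. Its regret is $(\ln T)^{O(1)}$ at every $\theta\in\Theta$. At every $\theta$ with a unique optimal arm,*
$$\limsup_{T\to\infty}\frac{R(T,\theta)}{\ln T}\le\bar C(\theta)+\kappa(\theta)\,\varepsilon_S,$$
*where $\kappa(\theta)<\infty$ does not depend on $S$.*

*(b) Under Assumption 1, for any positive integers $S_t\to\infty$, a version with at most $S_t$ states in round $t$ satisfies these regret bounds with $\varepsilon_S$ replaced by $0$.*

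*(c) Let $\Theta\subset I^{\mathcal X}$ and $\mu$ be arbitrary, and let $\pi$ be any uniformly good algorithm. A version of FSSB($S$) satisfies the conclusions of (a) with $\bar C(\theta)$ replaced by $\limsup_T R^\pi(T,\theta)/\ln T$. Here $\kappa$ also depends on $\pi$.*

By Theorem 1(a), $\varepsilon_S$ cannot be replaced by anything of smaller order. By part (c), even where $C<\bar C$, any constant attained by a uniformly good algorithm is attained up to $O(\varepsilon_S)$.

## 6 Analysis of FSSB

The proof has four steps.

(i) We precompute exploration rates on finer and finer grids of parameters. We call this table a *plan*. Its asymptotic cost is its *rate* $\Gamma(\theta)$. Only the cost has to converge, so the exploration rates need not be unique.

(ii) We show that the clock lets us compose procedures while adding, instead of multiplying, their numbers of states.

(iii) We add about $S^4$ observations along a binary tree, rounding each sum of $r^2$ observations to one of $O(m_r)$ values, with $\sum_r m_r=O(S)$. For Gaussian observations, each of the $\Theta(\ln S)$ levels loses $O(m_r^{-2})$ per observation, which gives $S^{-2}\ln^3S$. For Bernoulli observations, small sums are almost always stored exactly, and large rounding errors cost only linearly. The levels with $r$ near $S$ then dominate.

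These steps give the following lemma. The *width* of a test is the largest number of states it uses in any round.

**Lemma 1.** *Given a plan of rate $\Gamma$, there are tests $V(x,L)$ of width $O(S)$ and length $O(L\ln^4L)$ with these properties as $L\to\infty$.*

1. *If $x$ is suboptimal under $\lambda\in\Theta$, then eventually $\mathbb P_\lambda(V(x,L)\text{ accepts})\le e^{-L}$.*
2. *Under each $\theta\in\Theta$, the largest acceptance probability among the optimal arms tends to $1$.*
3. *If $x$ is the unique optimal arm of $\theta$, the expected regret of $V(x,L)$ is at most $(\Gamma(\theta)+\kappa(\theta)\varepsilon_S+o(1))L$.*

(iv) We show that wrong incumbents cause bounded regret. The leading term then comes from the checks of the optimal arm.

## 7 Conclusion

Minimal exploration under an arbitrary structure can be approached with fixed memory. In the worst case over structures, the price of $S$ states has exact order $S^{-2}$ for Bernoulli observations and $S^{-2}\ln^3S$ for Gaussian observations.

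The result is asymptotic. The lower-order terms of FSSB are large, and we do not count the cost of computing its data-independent transition rules, so we make no claim of practical performance. The exact price for an individual structure, such as Lipschitz bandits, remains open.

# Appendices

The letter $c$ denotes positive absolute constants that may change from line to line. We use the chain rule for divergences and the standard consequence of data processing
$$\mathrm{KL}(P,Q)\ge P(E)\ln\frac1{Q(E)}-\ln2.\tag{1}$$

## A Proof of Theorem 1

In A.1–A.4 we consider the two-sided bandit, and $\mathbb P,\mathbb E$ refer to $\theta$. By adding unused states, we may assume that $S$ exceeds any given absolute constant.

### A.1 Forgotten information

Put $d_y=d(\theta(y),\lambda^\pm(y))$, which does not depend on the sign. Then $C=C(\theta)=\Delta(2,\theta)/d_2$ and $\gamma:=\Delta(3,\theta)-Cd_3>0$. Indeed, $C<2.1$ and $d_3<0.003$ in the Bernoulli case, while $C=4$ and $d_3=0.02$ in the Gaussian case.

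By uniform goodness, some deterministic round $\tau\le T$ satisfies
$$\mathbb P(x_\tau\ne1)+\mathbb P_{\lambda^+}(x_\tau=1)+\mathbb P_{\lambda^-}(x_\tau=1)\le T^{-1+o(1)}.$$
Let $\mathrm{KL}^\pm$ be the divergence between the laws of $z_\tau$ under $\theta$ and $\lambda^\pm$. By (1), $\mathrm{KL}^\pm\ge(1-o(1))\ln T$.

Let $N_y$ count the plays of $y$ before round $\tau$, and set
$$\mathcal I=d_2\mathbb EN_2+d_3\mathbb EN_3,\qquad F^\pm=\mathcal I-\mathrm{KL}^\pm\ge0,\qquad \Xi=F^++F^-+\mathbb EN_3 .$$
Then $R(T,\theta)\ge C\mathcal I+\gamma\mathbb EN_3\ge(C-o(1))\ln T+c\,\Xi$. Since $\mathcal I\ge(1-o(1))\ln T$, part (a) follows once we prove
$$\varepsilon_S\,\mathbb EN_2\le c(1+\Xi).\tag{2}$$

Let $\ell_t^\pm$ be the log-likelihood ratio of $\lambda^\pm$ to $\theta$ for the observations before round $t$. Define
$$\varphi_t^\pm(z)=\ln\frac{\mathbb P_{\lambda^\pm}(z_t=z)}{\mathbb P(z_t=z)},\qquad e_t^\pm=\ell_t^\pm-\varphi_t^\pm(z_t).$$
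Thus $e_1^\pm=0$ and $\mathbb Ee_\tau^\pm=-F^\pm$. The $\sigma$-fields $\mathcal G_t=\sigma(z_t,x_t,Y_t,z_{t+1},\dots,z_\tau)$ form a filtration as $t$ decreases.

**Lemma 2.** *Let $\tau=t_0\ge t_1\ge\dots\ge t_\tau=1$ be stopping times of this reversed filtration. Let $o_i$ be the oscillation of $e^\pm$ on $[t_{i+1},t_i]$. Then $\mathbb E\sum_i\min(1,o_i^2)\le cF^\pm$.*

*Proof.* Drop the sign. By the Markov property, the likelihood ratio on $\mathcal G_t$ is
$$M_t=\exp(\varphi_t(z_t)+\ell_\tau-\ell_t)=\exp(\ell_\tau-e_t).$$
It is a martingale as $t$ decreases. Condition on $\mathcal G_{t_i}$, stop $Z_t=M_t/M_{t_i}-1$ at $t_{i+1}$, and call its terminal value $Z$.

Split $Z$ according to whether $|Z|\le1$. Apply Doob's $L^2$ inequality to the martingale generated by the first part, and the weak $L^1$ maximal inequality to that of the second. This gives
$$\mathbb E\min(1,\max_tZ_t^2)\le8\,\mathbb E[Z^2;|Z|\le1]+4\,\mathbb E[|Z|;|Z|>1]\le32\,\mathbb E[Z-\ln(1+Z)].$$
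Now $\ln(1+Z_t)=e_{t_i}-e_t$ and $\min(1,|\ln(1+z)|)\le2|z|$. Since $\mathbb EZ=0$, we get $\mathbb E\min(1,o_i^2)\le c\,\mathbb E[e_{t_{i+1}}-e_{t_i}]$. The sum telescopes. ∎

### A.2 Segments

Let $h=(8S)^2$ in the Bernoulli case and $h=2\lceil S^{3/2}\rceil$ in the Gaussian case. A *segment* starts at each time $t\le\tau$ at which the number of past observations of arm 2 first reaches a multiple of $h$, including zero. Let $\rho_0$ be its start. Let $\rho_k$ be the first time at which $k$ further observations of arm 2 have been made, or $\infty$ if this does not happen by time $\tau$. The $k$th observation is thus drawn in round $\rho_k-1$.

The segment is *clean* if all of the following hold:

- $\rho_h\le\tau$;
- arm 3 is not played in rounds $\rho_0,\dots,\rho_h-1$;
- $|e_t^\pm-e_{\rho_0}^\pm|<1/20$ for both signs and all $t\in[\rho_0,\rho_h]$.

In a clean segment, let $b_k$ be the maximum of $|e_t^\pm-e_{\rho_k-1}^\pm|$ over both signs and all $t\in[\rho_0,\rho_h]$ at which exactly $k$ observations have been made. The *charge* of a segment is $Q=\sum_{k=1}^hb_k^2$ if it is clean, and $Q=1$ otherwise.

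The expected total charge is at most $c(1+\Xi)$. For clean segments, apply Lemma 2 with the rounds in which arm 2 is played as stopping times.

For the other segments, go backwards from $\tau$, separately for each sign. Mark a time whenever $e^\pm$ has moved by at least $1/40$ since the previous mark, or since $\tau$ for the first mark. By Lemma 2, the expected number of marks is at most $c\,\Xi$. Apart from the last segment, every unclean segment contains a mark or a play of arm 3, and each time belongs to at most two segments. This proves the bound on the total charge.

At least $N_2/h$ segments start. Hence (2) follows from
$$\mathbb E[Q\mid\text{history at }\rho_0]\ge c\,h\,\varepsilon_S.\tag{3}$$
From now on we condition on this history. Let $\alpha$ be the probability that the segment is unclean.

### A.3 Branching, and the Bernoulli case

Call the actual run the *trunk*, and let it read its observations of arm 2 from an i.i.d. tape of length $h$. For $0\le l<h$, *branch $l$* copies the trunk until $\rho_l$ and then continues with independent observations and randomness. Its tape consists of the first $l$ entries of the trunk's tape, followed by fresh entries. If $\rho_l=\infty$, the two runs coincide.

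For $l<n\le h$, let $E_{l,n}$ be the event that the trunk and branch $l$ are both clean, and that the branch reaches $n$ observations no earlier than the trunk. The two runs are exchangeable, so
$$\mathbb P(E_{l,n})\ge\tfrac12-2\alpha.\tag{4}$$
On $E_{l,n}$, at the trunk's time $\rho_n$, the branch is inside its segment and has made between $l$ and $n$ observations.

Consider the Bernoulli case. After $k_0$ zeros and $k_1$ ones in a clean segment, the increment of $(\ell^+,\ell^-)$ is
$$\big(k_1\ln\tfrac32-k_0\ln2,\ \ k_0\ln\tfrac32-k_1\ln2\big).$$
Taking the sum and difference of the coordinates shows that distinct pairs $(k_0,k_1)$ give vectors at sup-distance at least $\frac12\ln\frac43>\frac1{10}$. So, on clean segments, $(t,z_t)$ determines $(k_0,k_1)$. At each time $t$ there are therefore at most $S$ possible pairs.

Condition on the whole trunk. This fixes the at most $S$ pairs for time $\rho_h$. The tape of branch $l$ passes through a given pair with $k_0+k_1=k\ge l$ with probability at most $(k-l+1)^{-1/2}$, by the bound on central binomial probabilities. The sum of these bounds over $l$ is at most $2\sqrt h$. Hence
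$$h\big(\tfrac12-2\alpha\big)\le\sum_{l<h}\mathbb P(E_{l,h})\le2S\sqrt h=h/4 .$$
So $\alpha\ge1/8$, which proves (3).

### A.4 The Gaussian case

If $\alpha\ge1/16$, then (3) holds because $h\varepsilon_S$ is bounded. Assume $\alpha<1/16$.

Let $W_k$ and $W_k'$ be the partial sums of the tapes of the trunk and of a branch. After $k$ observations in a clean segment, $\ell^\pm$ has increased by $\pm W_k-k/2$. So $\varphi_t^+(z)+\varphi_t^-(z)$ determines the count $k=k_t(z)$. Define
$$\hat W_t(z)=\tfrac12\big[(\varphi_t^+-\varphi_t^-)(z)-(\varphi_{\rho_0}^+-\varphi_{\rho_0}^-)(z_{\rho_0})\big].$$
In a clean segment, at a time $t$ with count $k$,
$$|\hat W_t(z_t)-W_k|<\tfrac1{20},\qquad
\big|\hat W_t(z_t)-\hat W_{\rho_k-1}(z_{\rho_k-1})-(W_k-W_{k-1})\big|\le b_k,\tag{5}$$
where the second inequality is for $k\ge1$. The same holds for clean branches.

Fix $n\in(h/2,h]$. For integers $g\in[S,h/2]$, put $l=n-g$. Let $\beta=c_1\ln S/S$, with $c_1$ chosen below. For large $S$ we have $\beta\sqrt h\le1/4$. Let $E'_g$ be the intersection of $E_{l,n}$ with these two events:

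- (i) the branch has $b_k\le\beta\sqrt g$ for $l<k\le n$;
- (ii) $g/A\le(n-k)+(W'_k-W_n)^2\le Ag$ for $l\le k\le n$.

*Lower bound on $\mathbb P(E_g')$.* The upper inequality in (ii) fails with probability at most $11/A$, by Doob's and Markov's inequalities. If the lower one fails, then
$$|W'_n-W_n|\le\sqrt{g/A}+\max_{0\le n-k<g/A}|W_n'-W_k'|.$$
By Kolmogorov's inequality, the maximum exceeds $\sqrt gA^{-1/4}$ with probability at most $A^{-1/2}$. Also $W_n'-W_n\sim\mathcal N(0,2g)$. We can therefore fix an absolute $A$ for which (ii) fails with probability at most $1/8$. A branch has the same law as the trunk, so (4) gives
$$\mathbb P(E_g')\ge\tfrac14-\sum_{n-g<k\le n}\mathbb P(\text{clean},\ b_k>\beta\sqrt g).\tag{6}$$

*Upper bound.* Condition on a clean trunk and set $t=\rho_n$. Fix a state $z$ with $k=k_t(z)\le n$, and let $D=(n-k)+(\hat W_t(z)-W_n)^2$. Let $p_g(z)$ be the conditional probability that $E_g'$ holds with the branch in state $z$ at time $t$.

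By (ii) and (5), for large $S$, we have $p_g(z)=0$ unless $l\le k$ and $D/(2A)\le g\le2AD$.

Suppose $l<k$, and condition further on the branch up to the moment of its $k$th draw. By (i) and (5), that draw must fall in an interval of length $2\beta\sqrt g$ which is already determined. The interval must lie within $1/2$ of $\hat W_t(z)-W'_{k-1}$. On it, the standard normal density is at most $c$ times the $\mathcal N(0,2)$ density at $\hat W_t(z)-W'_{k-1}$. Averaging over $W'_{k-1}\sim\mathcal N(W_l,k-1-l)$ gives
$$p_g(z)\le c\beta\sqrt{g/(k-l)} .$$
For $l=k$ we use $p_g(z)\le1$. Since $k-l\le g$,
$$\sum_g\frac{p_g(z)}g\le\frac1S+c\beta\sqrt{\frac{2A}D}\sum_{1\le i\le2AD}i^{-1/2}\le\frac1S+c_2\beta,$$
where $c_2$ is absolute and does not depend on $c_1$.

Sum over the $S$ states and take $c_1=1/(32c_2)$. For large $S$ we obtain $\sum_g\mathbb P(E_g')/g\le(\ln S)/16$.

*Comparison.* We have $\sum_g1/g\ge\frac12\ln S$, so (6) yields
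$$\sum_g\frac1g\sum_{n-g<k\le n}\mathbb P(\text{clean},\ b_k^2>\beta^2g)\ge\frac{\ln S}{16}.$$
Sum over the $h/2$ values of $n$. Each pair $(k,g)$ occurs for at most $g$ of them, so
$$\frac{h\ln S}{32}\le\sum_k\sum_{g\ge1}\mathbb P(\text{clean},\ b_k^2>\beta^2g)\le\frac{\mathbb EQ}{\beta^2}.$$
Thus $\mathbb EQ\ge c\,hS^{-2}\ln^3S$. This proves (3), and part (a). ∎

### A.5 Proof of part (b)

We may assume $S\ge B$. Let $Z$ take at most $S$ values and be obtained through any channel from $Y\sim\mathcal N(u,1)$. Shift the mean by $\delta$, with $|\delta|\le2B$.

Put $U=Y-\mathbb E[Y|Z]$. By the chain rule, the divergence between the two laws of $Z$ is
$$\delta^2/2-\mathbb E\ln\mathbb E[e^{\delta U}|Z].$$
We have $e^v-1-v\ge\min(v^2,1)/3$, and $\ln(1+v)\ge3v/4$ on $[0,1/3]$. So the subtracted term is at least $\frac14\mathbb E\min(\delta^2U^2,1)$.

Since $\mathbb E[Y|Z]$ takes at most $S$ values, $\mathbb P(|U|<1/(2S))\le1/2$. The subtracted term is therefore at least $\delta^2/(32S^2)$. Hence the divergence is at most $q\delta^2/2$, where $q=1-1/(16S^2)$.

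Apply this to each transition of $(z_t,x_t)_{t\le T}$. Let $N_x$ count the plays of $x$ up to round $T$, and use (1) with the event $\{N_{x^\star}\ge T/2\}$. For every $\lambda\in\Lambda(\theta)$ we get
$$q\sum_{x\ne x^\star}\mathbb E_\theta N_x\,d(\theta(x),\lambda(x))\ge(1-o(1))\ln T .$$
If the lower limit in (b) is finite, take a subsequence attaining it along which $\mathbb E_\theta N_x/\ln T\to\eta(x)$ for all $x\ne x^\star$. Then $q\eta$ is feasible, so the limit is at least $C(\theta)/q$. ∎

## B Analysis of FSSB

We may again assume that $S$ exceeds an absolute constant, since this only changes $c$ and $\kappa$.

### B.1 Facts about the divergence

Set $p(u)=\min(u,1-u)$ for a Bernoulli mean $u\in(0,1)$, and $p(u)=1$ in all other cases. For a vector $a$, set $p(a)=\min_yp(a(y))$. Then
$$d(u,b)\le2|u-b|\qquad\text{if }|u-b|\le p(u)/2.\tag{7}$$
For interior Bernoulli means this follows from $d(u,b)\le(u-b)^2/(b(1-b))$. The other cases are immediate.

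Suppose $u$ is not a Bernoulli endpoint and $d(u,b)<\infty$. Let $s=s(u,b)$ be $u-b$ in the Gaussian case and $\operatorname{logit}u-\operatorname{logit}b$ in the Bernoulli case. The density ratio of mean $u$ to mean $b$ is $e^{s(Y-u)+d(u,b)}$. We have
$$\mathbb E_be^{s(Y-u)}=e^{-d(u,b)},\qquad \mathbb E_ue^{-s(Y-u)}=e^{d(u,b)},\qquad |s|\le\frac{1+d(u,b)}{p(u)}.\tag{8}$$
For the last inequality in the Gaussian case, use $|s|=\sqrt{2d}$. In the Bernoulli case with $s>0$, the middle identity gives $e^d\ge(1-u)e^{su}$, so $s\le d/u+1/(1-u)$. The case $s<0$ is symmetric.

The function $d(\cdot,b)$ is convex with derivative $s$ at $u$. Hence
$$d(v,b)\ge d(u,b)-|v-u|\,\frac{1+d(u,b)}{p(u)}.\tag{9}$$

### B.2 Plans

Let $G_j=(2^{-j}\mathbb Z\cap I)^{\mathcal X}$. Call $a\in G_j$ *near* $\theta$ if $\|a-\theta\|_\infty<2^{-j}$. A near point reproduces Bernoulli coordinates $0$ and $1$ exactly, so $p(a)\to p(\theta)$.

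A *plan of rate $\Gamma$* assigns vectors $\eta_j(x,a)\in[0,j]^{\mathcal X}$ to some triples $(j,x,a)$, with $j\ge2$ and $a\in G_j$, subject to three conditions.

- **(P1)** If $x$ is suboptimal under $\lambda\in\Theta$, then for large $j$ every assigned $\eta_j(x,a)$ satisfies $\langle\eta_j(x,a),d(a,\lambda)\rangle\ge1$.
- **(P2)** For each $\theta\in\Theta$ and all large $j$, some optimal arm $x$ has $\eta_j(x,a)$ assigned for all near $a$.
- **(P3)** If $x$ is the unique optimal arm of $\theta$, then $\limsup_j\max_{a\text{ near }\theta}\langle\eta_j(x,a),\Delta(\theta)\rangle\le\Gamma(\theta)$.

**Lemma 3.** *Under Assumption 1 there is a plan of rate $\bar C$, and $\bar C$ is finite. Without that assumption, any uniformly good $\pi$ gives a plan of rate $(1+S^{-2})\limsup_T R^\pi(T,\cdot)/\ln T$.*

*Proof.* Let $\Theta_x$ be the closed set of parameters under which $x$ is optimal. Let $A_j(x)$ consist of the $\lambda\in\Theta$ at sup-distance at least $2/\sqrt j$ from $\Theta_x$. Let $\theta_a$ be a point of $\Theta$ closest to $a$.

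Consider the $\eta\in[0,j]^{\mathcal X}$ with $\langle\eta,d(a,\lambda)\rangle\ge1$ on $A_j(x)$. If there are any, let $\eta_j(x,a)$ minimize $\langle\eta,\Delta(\theta_a)\rangle$ among them to within $1/j$.

Each $\lambda\in\Theta\setminus\Theta_x$ eventually lies in $A_j(x)$, which gives (P1). Since $d(u,b)\ge(u-b)^2/2$, the vector $(j,\dots,j)$ is feasible when $a$ is near a point of $\Theta_x$, which gives (P2).

For (P3), note that $A(\theta)$ is at positive distance from $\theta$, so $\bar C(\theta)<\infty$. Let $\eta$ be feasible for $\bar C(\theta)$. By (9), for near $a$ and all $\lambda\in A_j(x)\subset A(\theta)$,
$$\langle\eta,d(a,\lambda)\rangle\ge1-2^{-j}(1+\|\eta\|_1)/p(\theta).$$
Here Bernoulli endpoints are unchanged, and infinite divergences stay infinite for large $j$. So $(1+o(1))\eta$ is feasible at $a$. Finally, $\Delta(\theta_a)\to\Delta(\theta)$, and the limit is positive off $x$. This gives (P3).

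For the second statement, run $\pi$ for $j$ rounds with mean vector $a$. Let $N$ be the vector of play counts and $E_x=\{N_x\ge j/K\}$. Assign
$$\eta_j(x,a)=\frac{(1+S^{-2})\,\mathbb E_aN}{\mathbb P_a(E_x)\ln j}$$
whenever $\mathbb P_a(E_x)\ge1/(2K)$ and $\ln j\ge4K$.

If $x$ is suboptimal under $\lambda$, then $\mathbb P_\lambda(E_x)\le j^{-1+o(1)}$, and (1) gives (P1). Some $E_x$ always occurs, so some optimal arm has $\mathbb P_\theta(E_x)\ge(1-o(1))/K$. This probability tends to $1$ if the optimal arm is unique. For near $a$, the laws of the $j$ rounds under $a$ and $\theta$ are within $j2^{-j}$ in total variation. Conditions (P2) and (P3) follow. ∎

### B.3 Composing tests

A *routine* is like a test, but may have any finite set of outputs.

**Lemma 4.** *Suppose a program has a register with at most $w$ values and finitely many steps. At each step it may call a routine of width at most $w'$, chosen according to the step and the register. It then updates the register from the output, possibly at random. Such a program can be run with width $2w+w'$ by inserting idle rounds. Its length is the sum of the lengths of all its possible calls.*

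*Proof.* For each step, reserve an interval of rounds for each register value that makes a call. Use $w$ states for values waiting to be served and $w$ states for updated values. Use $w'$ states for the routine in progress. During a call, the clock identifies the value being served, so that value need not be stored. ∎

In particular, conjunctions and retries increase the width by an absolute constant.

**Lemma 5.** *The test $V^{[M]}$ is at most $4^M$ times as long as $V$. Let $V$ accept with probability $q$.*

- *If $q\le1/4$, then $V^{[M]}$ accepts with probability at most $2q$.*
- *If $q\ge0.9$, then $V^{[M]}$ rejects with probability at most $\exp(-1.8^M/2)$, and runs $V$ at most $1+9(1-q)$ times in expectation.*

*Proof.* There are $\sum_{m\le M}m2^{m-1}\le4^M$ possible runs. The acceptance probability is at most $\sum_m2^{m-1}q^m$, which gives the first claim.

For $q\ge0.9$, all attempts of size $m$ fail with probability at most $\exp(-1.8^m/2)$. Different sizes are independent. So the expected number of runs is at most
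$$1+(1-q)\Big(4+\sum_{m\ge3}m2^{m-1}e^{-1.8^{m-1}/2}\Big)\le1+9(1-q).\qquad∎$$

**Lemma 6.** *For nonempty $U\subset\mathcal X$, $a\in I^{\mathcal X}$ and $\delta\in(0,1]$, there is a test $\mathrm{Loc}(U,a,\delta)$ of width $O(1)$, whose length is bounded in terms of $\delta$ and $K$ only. It accepts with probability at least $0.9$ if $\max_{y\in U}|\theta(y)-a(y)|\le\delta/2$. It accepts with probability at most $0.1$ if this maximum is at least $\delta$.*

*Proof.* Convert an observation $Y$ of arm $y$ into a bit. In the Gaussian case take $\mathbf 1\{Y>a(y)\}$. In the Bernoulli case draw a bit with mean $(1+Y-a(y))/2$. The bit has mean $\psi(\theta(y)-a(y))$, for a strictly increasing $\psi$ with $\psi(-v)=1-\psi(v)$.

Fix $q\in(\psi(\delta/2),\psi(\delta))$. For each $y\in U$, draw $\lceil q^{-m}\rceil$ groups of $m$ bits, and reject if some group is constant. This takes four states. The two error probabilities are at most $2K\lceil q^{-m}\rceil\psi(\delta/2)^m$ and $\exp(-(\psi(\delta)/q)^m)$. Both tend to $0$ as $m\to\infty$. ∎

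### B.4 Rounded sums with fines

A *block* samples one arm and levies nonnegative *fines*, which B.5 converts into further tests. Its parameters are a centre $u\in I$, interior in the Bernoulli case, and a number $\sigma\ge1$. Put $\bar\sigma=\sigma$ in the Bernoulli case and $\bar\sigma=\sigma^2$ in the Gaussian case.

Let $n=2^J\in[S^4,2S^4)$ and $H=5\sqrt{\ln S}$. Place $n$ observations at the leaves of a complete binary tree, and process the tree depth first. For a node with $r^2$ leaves, put
$$m=m_r=\begin{cases}\lceil S\min(r/S,S/r)^{1/4}\rceil&\text{(Bernoulli)},\\ \lceil S/(J+1)\rceil&\text{(Gaussian)}.\end{cases}$$
The sum of $m_r$ over the levels is $O(S)$, and $m_r\ge S^{3/4}/2$.

The *input* $v$ of a leaf is its observation. The input of any other node is the sum of its children's outputs. Write $Z=v-r^2u$. The node acts as follows.

1. If $|Z|>Hr$, it declares *overflow*, levies the fine $n\bar\sigma$, and ends the block.
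2. Otherwise it finds a cell containing $v$ in the grid $\{r^2u+ri/(m-|i|):|i|<m\}$. In the Bernoulli case, $v$ is an integer, and the endpoints of the cell are moved inward to integers. Let $w\ge0$ be the length of the resulting cell.
3. It outputs a random endpoint of the cell, chosen to have mean $v$, and levies the fine $f=\min(\sigma w,\sigma^2w^2)$.

The block also levies an initial fine of $1$. If the root outputs $V$, it levies a final fine $\sigma|V-nu|$. Let $\Phi$ be the total fine.

A node's register holds either its left child's output, or its own cell and endpoint, or one of a constant number of flags. Applying Lemma 4 level by level gives width $O(S)$, provided fines are paid by tests of width $O(1)$.

**Lemma 7.** *We have $\Phi\le c\bar\sigma n^2$, and:*

1. *$\mathbb E_be^{-\Phi}\le e^{-nd(u,b')}$ whenever $b'$ lies between $u$ and $b$ and $|s(u,b')|\le\sigma$;*
2. *$\mathbb E_u\Phi\le c\,\bar\sigma\,n\,\varepsilon_S$.*

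*Proof.* For the analysis, continue the recursion after an overflow, leaving out-of-range inputs unrounded, with $w=f=0$. Let $\xi$ be a node's output minus its input. Given all observations and the earlier roundings, $\xi$ has mean zero and lies in an interval of length $w$.

For $0\le i\le m-2$, the grid spacing is $rm/((m-i)(m-i-1))\le2rm/(m-i)^2$. Also $r+ri/(m-i)=rm/(m-i)$. By symmetry, every cell therefore satisfies
$$w\le2\,\frac rm\Big(1+\frac{|Z|}r\Big)^2.\tag{10}$$
For large $S$, the grid covers $|Z|\le Hr$, and (10) gives $w\le r/\sqrt{J+1}$. The bound on $\Phi$ follows.

*Claim 1.* Put $s=s(u,b')$ and $D=d(u,b')$. Then $D\le\bar\sigma$, by the middle identity in (8). So on overflow, $e^{-\Phi}\le e^{-1-nD}$. Without overflow,
$$e^{-\Phi}\le\exp\Big(-1+s(V-nu)-\sum f\Big)=\exp\Big(-1+s\sum_{i\le n}(Y_i-u)+\sum(s\xi-f)\Big),$$
where the unindexed sums run over the nodes.

By Hoeffding's lemma and $|\xi|\le w$, each factor $e^{s\xi-f}$ has conditional mean at most $1$. By stochastic ordering and (8),
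$$\mathbb E_be^{s(Y-u)}\le\mathbb E_{b'}e^{s(Y-u)}=e^{-D}.$$
Adding the two cases gives $\mathbb E_be^{-\Phi}\le2e^{-1-nD}\le e^{-nD}$.

*Claim 2.* The squared cell lengths below a node sum to at most $r^2$. So under mean $u$, the variable $Z/r$ is sub-Gaussian with variance proxy $2$.

Overflow therefore has probability at most $4ne^{-H^2/4}\le8S^{-2}$. The final fine has mean at most $c\sigma\sqrt n\le c\sigma nS^{-2}$. It remains to bound the rounding fines. Each level has $n/r^2$ nodes.

In the Gaussian case, (10) gives $\mathbb Ef\le c\sigma^2r^2/m^2$. The total is at most $c\sigma^2n(J+1)^3/S^2$.

In the Bernoulli case, $w$ is an integer, so $w\le w^4$. Thus (10) gives $\mathbb Ef\le c\sigma\min(r/m,(r/m)^4)$. The total is at most
$$\frac{c\sigma n}{S^2}\Big(\sum_{r\le S}\frac rS+\sum_{r>S}\Big(\frac Sr\Big)^{3/4}\Big).$$
Both sums are bounded, because $r$ runs over powers of $\sqrt2$. ∎

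### B.5 Audits: proof of Lemma 1

Let $M$ be the least integer with $1.8^M\ge6\ln L$, so that $4^M=O(\ln^3L)$. Write $\mathrm{Loc}^*$ for $\mathrm{Loc}^{[M]}$. In the first case of Lemma 6, $\mathrm{Loc}^*$ rejects with probability at most $L^{-3}$ and uses at most two runs in expectation. In the second case, it accepts with probability at most $1/5$.

The audit $V(x,L)$ at stage $j\ge2$ has three steps.

**Step 1: estimation.** For each $a\in G_j$ in turn, run $\lceil2\ln L\rceil$ copies of $\mathrm{Loc}^*(\mathcal X,a,2^{-j})$. Select the first $a$ for which all copies accept. Steps 2 and 3 take place in rounds reserved right after those of $a$, so $a$ is never stored. Reject if no $a$ is selected, or if $\eta=\eta_j(x,a)$ is unassigned.

**Step 2: the default arm.** Run $L$ copies of $\mathrm{Loc}^*(\{x\},a,p(a)/(2j^2))$.

**Step 3: exploration.** For each $y\ne x$, put $\omega_y=\eta(y)+S^{-2}$ and run $\lceil\omega_yL/((1-1/j)n)\rceil$ blocks on arm $y$ with centre $a(y)$.

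- In the Gaussian case, use $\sigma_y=2B$.
- In the Bernoulli case, use $\sigma_y=(1+1/\omega_y)/p(a)$. If $a(y)\in\{0,1\}$, the block instead draws $n$ observations and rejects if any differs from $a(y)$.

Let $\nu=\lceil\max(\sum_{y\ne x}\eta(y),1/p(a))\rceil$. To pay a fine $f$, round $2f$ to an adjacent integer without bias, and run that many copies of $\mathrm{Loc}^*(\mathcal X\setminus\{x\},a,1/(8\nu))$.

The audit accepts if nothing in Steps 2 and 3 rejects. Its width is $O(S)$ by Lemma 4.

*Choice of the stage.* There are numbers $g_j\uparrow\infty$, independent of $L$, such that $|G_j|\le g_j$ and the following length bounds hold:

- $g_j4^M$ for one block with its fines;
- $g_j4^M\ln L$ for all of Step 1;
- $g_j4^ML$ for the whole audit.

Use the largest $j$ with $g_j\le\ln L$. If there is none, let the audit reject after one round. Then $j\to\infty$ as $L\to\infty$, and the length is $O(L\ln^4L)$.

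*Property 1.* Condition on the selected $a$, and write $d_y=d(a(y),\lambda(y))$. By (P1), $\sum_y\eta(y)d_y\ge1$ for large $L$.

If $|\lambda(x)-a(x)|\ge p(a)/(2j^2)$, Step 2 passes with probability at most $5^{-L}$. Otherwise (7) gives $\eta(x)d_x\le1/j$, so
$$\sum_{y\ne x}\eta(y)d_y\ge1-1/j\ge1/2.$$
By (7) again, some $y\ne x$ has $|\lambda(y)-a(y)|\ge1/(8\nu)$. Each copy used for a fine therefore passes with probability at most $1/5$. So a fine $f$ is passed with probability at most $e^{-(4/5)2f}\le e^{-f}$.

Let $D_y=\min(d_y,1/\omega_y)$. Choose $b'$ between $a(y)$ and $\lambda(y)$ with $d(a(y),b')=D_y$. Then $|s(a(y),b')|\le\sigma_y$, by (8) in the Bernoulli case and directly in the Gaussian case. By Lemma 7, a block passes with probability at most $e^{-nD_y}$. This bound is immediate for Bernoulli endpoints. Thus Step 3 passes with probability at most
$$\exp\Big(-\frac L{1-1/j}\sum_{y\ne x}\min(\omega_yd_y,1)\Big)\le e^{-L}.$$

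*Property 2.* A closest grid point is within $2^{-j-1}$ of $\theta$, so it fails Step 1 with probability $o(1)$. The probability of selecting a point that is not near $\theta$ is at most $|G_j|5^{-2\ln L}\le L^{-3}\ln L$.

Take the optimal arm given by (P2), and a near $a$. Since $\nu=O(j)$ and $p(a)\to p(\theta)$, the precisions used in Steps 2 and 3 eventually exceed $2^{1-j}$. Each of the $O(L\ln^4L)$ location tests then rejects with probability at most $L^{-3}$. Endpoint blocks never reject. So the audit accepts with probability $1-o(1)$.

*Property 3.* We may assume $\Gamma(\theta)<\infty$. Step 1 costs $o(L)$, as does the event that the selected point is not near $\theta$. Step 2 and idle rounds cost nothing, because they play $x$.

Fix a near $a$. By (P3), for large $L$,
$$\nu\le2+\max\Big(\frac{\Gamma(\theta)}{\min_{y\ne x}\Delta(y,\theta)},\ \frac1{p(\theta)}\Big).$$
For both plans in Lemma 3, this is bounded independently of $S$. So are the products $\omega_y\bar\sigma_y$. By Lemmas 5 and 6, so is the expected regret of one copy used for a fine.

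The laws of a block's observations under $\theta(y)$ and $a(y)$ are within $n2^{-j}$ in total variation. Lemma 7 therefore gives
$$\mathbb E_\theta\Phi\le c\,\bar\sigma_y\,n\,(\varepsilon_S+n^22^{-j}).\tag{11}$$
A block costs at most $n\Delta(y,\theta)$ for its own observations, and calls at most $2\mathbb E_\theta\Phi$ copies in expectation. Rounding up the number of blocks costs $o(L)$. In total, Step 3 costs at most
$$(1+o(1))L\Big(\sum_{y\ne x}\omega_y\Delta(y,\theta)+\kappa'(\theta)\varepsilon_S\Big)+o(L),$$
with $\kappa'(\theta)$ independent of $S$. Condition (P3) completes the proof. ∎

### B.6 Proof of Theorem 2

Take a plan from Lemma 3. Algorithm 1 needs $K$ states for the incumbent, one state for its absence, and $O(S)$ states for the test in progress. The clock identifies the arm being tested. The check and search of epoch $k$ last $k^{O(1)}$ rounds.

Let $q_k$ be the probability that there is no optimal incumbent during the exploitation phase of epoch $k$. This can happen in three ways: a suboptimal incumbent survives its check, the search accepts a suboptimal arm, or the search rejects every optimal arm. By Lemmas 1 and 5, for large $k$,
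$$q_k\le2e^{-2k}q_{k-1}+(2K+1)e^{-3k^2}.$$
So $u_k=e^{k^2}q_k$ satisfies $u_k\le(2/e)u_{k-1}+(2K+1)e^{-2k^2}$, and $\sum_ku_k<\infty$. The total regret of the exploitation phases is therefore finite.

Round $T$ lies in an epoch $k\le1+\sqrt{\ln T}$. Hence the regret is $(\ln T)^{O(1)}$ at every $\theta\in\Theta$.

Now let the optimal arm $x^\star$ be unique. Outside an event of probability at most $q_{k-1}+e^{-3k^2}$, epoch $k$ starts with incumbent $x^\star$ and keeps it. The exceptional events contribute finite total regret. By Lemmas 1 and 5, the check of $x^\star$ runs $1+o(1)$ audits in expectation, and costs at most $2k(\Gamma(\theta)+\kappa(\theta)\varepsilon_S+o(1))$. Summing over $k\le1+\sqrt{\ln T}$ gives
$$\limsup_{T\to\infty}\frac{R(T,\theta)}{\ln T}\le\Gamma(\theta)+\kappa(\theta)\varepsilon_S .$$
The two plans of Lemma 3 give (a) and (c). In (c), the factor $1+S^{-2}$ is absorbed into $\kappa$.

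For (b), we may assume that $S_t$ is nondecreasing. Use the parameter $S=S_0+j$ at stage $j$, where $S_0$ is a large absolute constant. The term $n^22^{-j}$ in (11) still tends to zero, and now $\varepsilon_S$ does too. Epoch $k$ starts no earlier than round $k$ and uses only $L\le3k^2$. We can therefore enlarge the numbers $g_j$ so that stage $j$ is used only once its states fit within $S_t$. During the finitely many initial rounds in which even the trivial audits do not fit, play a fixed arm. The rest of the proof is unchanged. ∎
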